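# Equivalence by Noise of Weak and Mild Solutions of Stochastic Hemivariational Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent formulation of stochastic hemivariational control problems defines weak solutions by integrating the inequality from time zero. Mild solutions of the associated Clarke inclusion are weak solutions. We study the converse, which fails without noise. For the heat equation on a rod, one Brownian motion restores it if its coefficient is bounded, uniformly Lipschitz in space and bounded away from zero. We assume that the jumps of the reaction law are summable and stay away from the Dirichlet boundary value, that the initial state is in the domain of the generator, and that the control is $L^p$ in time for some $p>4$. Under a further bounded variation condition, but without monotonicity, each control and noise coefficient process give exactly one weak solution. For scalar systems we obtain an Osgood criterion that is sharp over classes of potentials. Beyond it, weak solutions can reach exactly, with high probability, targets that mild solutions miss almost surely.

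## 1. Introduction

Thermostats, semipermeable walls and frictional contacts obey laws that switch abruptly. Their energies are nonsmooth and often nonconvex, and their evolution is described by hemivariational inequalities. In practice such systems are also exposed to random disturbances. Before asking where a control can steer them, one has to know which trajectories the model admits.

Kumbhakar, Deeksha and Pandey [1] study a control problem in a Hilbert space $X$ which, with the identity as control operator, reads
$$\Big\langle -q'+Aq+u+\sigma\frac{dW}{dt},\,\xi\Big\rangle+F^0(q;\xi)\ge0\quad(\xi\in X),\qquad q(0)=x_0. \tag{1.1}$$
Here $F^0$ is Clarke's directional derivative, and $\sigma(t)$ is selected from a set $\Sigma(t,q(t))$. They pass to the inclusion
$$dq\in\big(Aq+u+\partial F(q)\big)\,dt+\sigma\,dW,\qquad q(0)=x_0. \tag{1.2}$$
They announce that the two problems are equivalent, and show that mild solutions of (1.2) are weak solutions of (1.1). We ask whether the converse holds.

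Their definition imposes (1.1) only after integration over the intervals $[0,t]$. It therefore constrains the total heat supplied, but not the rate of supply. Time spent at a switching temperature builds up a reserve that can be released later. That reserve can hold the state at the switching temperature, which earns more reserve. The question is whether this loop can start from nothing. We prove the following.

- Without noise it can, even for the monotone thermostat of [1] (Theorem 5.1).
- For the rod with nondegenerate noise it cannot, under the hypotheses (D), (σ) and (Φ1) of Section 3. Under (Φ2), the weak solution also exists and is unique (Theorem 4.1).
- For scalar systems with nondegenerate noise, an Osgood integral measuring the set of switching points gives the threshold (Theorem 4.3).

If an integral inclusion is imposed on *all* intervals $[s,t]$, passing to the differential inclusion is a classical selection problem; see Aubin and Cellina [2] and, for stochastic inclusions, Motyl [16]. That argument is unavailable here, because a weak solution need not be a semimartingale even after testing.

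Uniqueness for hemivariational inequalities usually rests on relaxed monotonicity [15], which excludes upward jumps of the reaction law. Space-time white noise restores uniqueness for bounded measurable laws, as shown by Gyöngy and Pardoux [9] and, path by path, by Butkovsky and Mytnik [4]. For noise depending only on time, Catellier and Harang [5] and Bechtold and Wichmann [3] require more smoothing than Brownian motion gives to a jump. These works concern equations, where no reserve is present. To our knowledge, the effect of noise on the equivalence has not been studied.

The use of occupation times for uniqueness follows Le Gall [13], and our comparison of dyadic scales is in the spirit of Davie [8]. We also use an estimate of Krylov [11] and a moment argument of Khasminskii [10].

The remaining sections are arranged as follows:

1. Section 2 collects the tools.
2. Section 3 gives the solution concepts and hypotheses.
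3. Section 4 proves the main results.
4. Section 5 applies them to the thermostat.
5. Section 6 is an appendix containing four auxiliary lemmas.

## 2. Preliminaries

Let $I=[0,a]$, let $W$ be a real Brownian motion, and let $\mathbb F=(\mathcal F_t)$ be its augmented natural filtration. Controls $u$ and noise coefficients $\sigma$ are progressively measurable elements of $L^2_{\mathbb F}(I,X)$. We fix a globally Lipschitz function $\Phi:\mathbb R\to\mathbb R$ and consider two settings.

- **The rod:** $X=L^2(0,\pi)$, $A=\partial_\theta^2$ with homogeneous Dirichlet or Neumann conditions, and $F(x)=\int_0^\pi\Phi(x(\theta))\,d\theta$.
- **The scalar system:** $X=\mathbb R$, $A=0$ and $F=\Phi$.

We write $T(t)=e^{tA}$, and $|E|$ denotes Lebesgue measure.

### 2.1. Stochastic Calculus

**Theorem 2.1** (Krylov [11, Theorem 2.2.2], with $d=p=1$). *Let $dY=\beta\,dt+\sigma\,dW$ be a real Itô process. Let $\rho\ge0$ be bounded and progressively measurable, and put $y_t=\int_0^t\rho\,ds$. If $S\le a$ is a stopping time with $\int_0^S(|\beta|+\sigma^2)\,dt\le M$, then for every Borel function $f\ge0$,*
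$$\mathbb E\int_0^S\sqrt{\rho_t}\,|\sigma_t|\,f(y_t,Y_t)\,dt\le C_M\|f\|_{L^2((0,\infty)\times\mathbb R)}.$$

We use two further standard facts. If $\beta$ is progressively measurable and $\int_I\beta^2dt<\infty$ a.s., the law of $W+\int_0^\cdot\beta\,dt$ is absolutely continuous with respect to Wiener measure [14, Theorem 7.4]. Also, Brownian local time $\ell_t^x$ is a.s. $\frac13$-Hölder in $x$, uniformly in $t\in I$.

### 2.2. Nonsmooth Analysis

Write the Clarke subdifferential as
$$\partial\Phi(s)=[\,b(s)-j(s),\ b(s)+j(s)\,].$$
The functions $b+j$ and $b-j$ are the upper and lower limits of $\Phi'$ along its points of existence. They are bounded, and respectively upper and lower semicontinuous [6]. We call $s$ a *kink* if $j(s)>0$.

**Lemma 2.2.** *In both settings, $F^0(x;\xi)=\langle b(x),\xi\rangle+\langle j(x),|\xi|\rangle$. Hence $\partial F(x)$ consists of the $f\in X$ with $|f-b(x)|\le j(x)$.*

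*Proof.* Only the rod needs an argument, and the inequality "$\le$" follows from [6, Theorem 2.7.5]. Take a countable dense subset of the graph of $\Phi'$. Given $\varepsilon>0$, use it to choose a countably valued measurable function $x'$ with
$$|x'-x|\le\varepsilon,\qquad \Phi'(x')\xi\ge b(x)\xi+(j(x)-\varepsilon)|\xi|.$$
By dominated convergence, the derivative of $F$ at $x'$ in the direction $\xi$ is $\langle\Phi'(x'),\xi\rangle$. Letting $\varepsilon\to0$ gives "$\ge$". ∎

### 2.3. The Heat Semigroup

We extend elements of $L^2(0,\pi)$ to $2\pi$-periodic functions, oddly in the Dirichlet case and evenly in the Neumann case. Then $T(s)$ is convolution on $\mathbb R$ with $G_s(y)=(4\pi s)^{-1/2}e^{-y^2/4s}$. The operator
$$\mathcal Mf(t)=\partial_\theta^2\int_{-\infty}^tG_{t-s}*f(s)\,ds$$
is bounded on $L^k(\mathbb R^2)$ for $1<k<\infty$ [12, Chapter IV]. By interpolation it is bounded on the weak space $L^{2,\infty}(\mathbb R^2)$. So is spatial convolution with $G_s$, uniformly in $s$.

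## 3. Concepts of Solutions

Fix $x_0\in X$, $u$ and $\sigma$. The following definitions are those of [1]. For a multimap $\Sigma$ one adds the requirement $\sigma(t)\in\Sigma(t,q(t))$.

**Definition 3.1.** A continuous adapted $X$-valued process $q$ is a *weak solution* if, for all $t\in I$ and $\xi\in D(A)$, almost surely
$$\langle q(t)-x_0,\xi\rangle-\int_0^t\big(\langle q,A\xi\rangle+\langle u,\xi\rangle\big)ds-\int_0^t\langle\sigma,\xi\rangle\,dW\le\int_0^tF^0(q(s);\xi)\,ds. \tag{3.1}$$

**Definition 3.2.** Such a process is a *mild solution* if, for some $f\in L^2_{\mathbb F}(I,X)$ with $f\in\partial F(q)$ a.e.,
$$q(t)=T(t)x_0+\int_0^tT(t-s)(u+f)\,ds+\int_0^tT(t-s)\sigma\,dW.$$

Mild solutions are weak solutions, because $\langle f,\xi\rangle\le F^0(q;\xi)$. To describe the possible difference, define the *reserve*
$$w(t)=\int_0^tj(q(s))\,ds.$$

**Lemma 3.3.** *A continuous adapted process $q$ is a weak solution if and only if there is a weakly continuous adapted process $R$ such that a.s., for all $t\in I$ and $\xi\in D(A)$, we have $|R(t)|\le w(t)$ and*
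$$\langle q(t)-R(t),\xi\rangle=\langle x_0,\xi\rangle+\int_0^t\big(\langle q,A\xi\rangle+\langle u+b(q),\xi\rangle\big)ds+\int_0^t\langle\sigma,\xi\rangle\,dW. \tag{3.2}$$
*In that case $q=Y+R+Z$, where*
$$Y(t)=T(t)x_0+\int_0^tT(t-s)(u+b(q))\,ds+\int_0^tT(t-s)\sigma\,dW,\qquad Z(t)=A\int_0^tT(t-s)R(s)\,ds.$$
*In particular, if $w(a)=0$ a.s., then $q=Y$ is mild.*

*Proof.* Let $\mathcal L_t(\xi)$ be the left side of (3.1) minus $\int_0^t\langle b(q),\xi\rangle ds$. By Lemma 2.2, inequality (3.1) for $\pm\xi$ says that $|\mathcal L_t(\xi)|\le\langle w(t),|\xi|\rangle$. Both sides are continuous in $t$, and in $\xi$ for the graph norm, so one null set serves for all $(t,\xi)$.

Since $D(A)$ is dense, this bound holds exactly when $\mathcal L_t$ is represented by some $R(t)\in X$ with $|R(t)|\le w(t)$. The decomposition follows by variation of constants in (3.2), with $\xi$ running through an eigenbasis of $A$. ∎

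For the rod we use the following hypotheses.

- **(D)** $x_0\in D(A)$, and $\int_I\|u\|^p\,dt<\infty$ a.s. for some $p>4$.
- **(σ)** There is a constant $\Lambda$ such that, for a.e. $(t,\omega)$, the function $\sigma(t)$ is $\Lambda$-Lipschitz on $[0,\pi]$ and $\Lambda^{-1}\le|\sigma(t,\theta)|\le\Lambda$.
- **(Φ1)** $\sum_{c\in\mathbb R}j(c)<\infty$. In the Dirichlet case, $j$ vanishes near $0$.
- **(Φ2)** $\Phi'=b_1+b_2$ a.e., with $b_1$ Lipschitz and $b_2$ of bounded variation. In the Dirichlet case, $b_2$ is constant near $0$.

**Remark 3.4.** Under (Φ2), the finite measure $\mu=|Db_2|$ satisfies $2j(c)=\mu(\{c\})$, so (Φ1) holds. Moreover,
$$|b(s)-b(s')|\le C(s'-s)+\mu([s,s'])\qquad(s\le s'). \tag{3.3}$$

## 4. Equivalence and Controllability Results

**Theorem 4.1.** *Consider the rod under (D) and (σ).*

*(i) If (Φ1) holds, every weak solution satisfies $w\equiv0$ and is mild.*

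*(ii) If (Φ2) holds, there is exactly one weak solution for the given $x_0$ and the given processes $u$ and $\sigma$.*

Part (i) applies to any multimap $\Sigma$ whose values satisfy the bounds in (σ). No continuity in the state is needed.

*Proof.* Let $q=Y+R+Z$ be a weak solution. We show that the reserve needs a time of order at least $1/n$ to grow from size $2^{-n-1}$ to size $2^{-n}$.

**STEP-I (Localization).** Fix $0<\alpha<\frac12-\frac2p$. In the Dirichlet case choose $\kappa>0$ so that $j$, and in part (ii) also $\mu$, vanishes on $(-3\kappa,3\kappa)$.

We use the path regularity in Lemma 6.1. First stop when $\|Y(t)\|_{H^1}$ or $\int_0^t\|u\|^pds$ reaches a large constant. In the Dirichlet case there is then a constant $\delta>0$ such that $|Y|\le\kappa$ within distance $2\delta$ of $\{0,\pi\}$. Stop also when the $C^{1,\alpha}$ norm of $Y(t)$ reaches a large constant. This norm is taken on $[\delta/2,\pi-\delta/2]$ in the Dirichlet case and on $\mathbb R$ in the Neumann case.

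The resulting stopping time $S\le a$ equals $a$ with probability as close to one as we wish. It therefore suffices to work on $[0,S]$. Constants $C$ are deterministic and independent of the scale $n$ introduced next.

**STEP-II (Measuring the reserve).** Put $r=r_n=\pi2^{-n}$. We call the space intervals $[kr,(k+1)r]$ *cells* and the time intervals $[ir^2,(i+1)r^2]$ *blocks*. Define the norm
$$[f]_n=\max_{J}\ \sup_{E\subset J,\ |E|>0}\ \frac1{\sqrt{r|E|}}\int_E|f|\,d\theta,$$
where $J$ runs over the cells in $[0,\pi]$. Splitting a cell in half and using the Cauchy–Schwarz inequality gives $[f]_n\le[f]_{n+1}\le\|f\|_\infty$. Thus $t\mapsto[w(t)]_n$ is continuous, and the stopping times
$$\vartheta_n=S\wedge\inf\{t:[w(t)]_n\ge r_n\}$$
are nonincreasing in $n$.

From now on $n$ is large and $t\le\vartheta_n$. Since $|R|\le w$, every cell satisfies
$$\int_J|R(t)|\,d\theta\le r^2,\qquad |\{\theta\in J:|R(t,\theta)|>\lambda\}|\le r^3/\lambda^2. \tag{4.1}$$
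Summing Gaussian bounds over cells gives
$$\|\partial_\theta^lT(s)R(t)\|_\infty\le Crs^{-l/2}\qquad(s\ge r^2,\ 0\le l\le4). \tag{4.2}$$
We have $T(s)Z(t)=\int_0^t\partial_\theta^2T(s+t-t')R(t')\,dt'$. Hence
$$\|T(r^2)Z(t)\|_\infty\le Crn,\qquad \|\partial_\theta^lT(s)Z(t)\|_\infty\le Crs^{-l/2}\quad(s\ge r^2,\ l=1,2). \tag{4.3}$$

**STEP-III (Coarse and fine parts).** Write
$$q=Y+T(r^2)Z+V,\qquad V=R+Z-T(r^2)Z.$$
By Lemma 6.2, every cell $J$, block $P$ and $\lambda>0$ satisfy
$$|\{(t,\theta)\in P\times J:\ t\le\vartheta_n,\ |V|>\lambda\}|\le Cr^5/\lambda^2. \tag{4.4}$$

In the Dirichlet case, call $J$ *interior* if its midpoint $\theta_J$ lies in $[\delta,\pi-\delta]$. In the Neumann case, every cell in $[0,\pi]$ is interior. For an interior cell put
$$\eta^J_t=\big[T(r^2)(Y+Z)(t)\big](\theta_J).$$
Step I and (4.3) give a constant $C_0\ge1$ such that
$$|q(t,\theta)-V(t,\theta)-\eta^J_t|\le C_0r\qquad(\theta\in J). \tag{4.5}$$

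The noise enters through Lemma 6.3, which gives the following almost surely, for all large $n$. Let $J$ be interior, $c\in\mathbb R$, $\lambda\ge r$ and $r^2\le h\le\frac13$. Let $H\subset[0,\vartheta_n]$ be any interval with $|H|\le h$. Then
$$\{t\in H:|\eta_t^J-c|\le\lambda\}\ \text{ is covered by blocks of total length at most }C\lambda\sqrt{nh}. \tag{4.6}$$
The rest of the argument is pathwise.

**STEP-IV (Time spent at a kink).** Let $c$ be a kink, let $H$ and $h$ be as above, and put
$$m_c(\theta)=|\{t\in H:q(t,\theta)=c\}|,\qquad L=\sqrt{nh}.$$
We claim that, uniformly in $c$,
$$[m_c]_n\le CLr. \tag{4.7}$$

Let $J$ be interior, $E\subset J$ and $\lambda\ge2C_0r$. By (4.6), the times with $|\eta^J_t-c|\le\lambda$ contribute at most $CL\lambda|E|$ to $\int_Em_c$.

Now let $\lambda'=2^k\lambda$ with $k\ge0$. The times with $\lambda'<|\eta^J_t-c|\le2\lambda'$ are covered by at most $CL\lambda'/r^2$ blocks. At such times, $q=c$ forces $|V|>\lambda'/2$ by (4.5). By (4.4), these times contribute at most $CLr^3/\lambda'$. Summing over $k$ gives
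$$\int_Em_c\,d\theta\le CL\big(\lambda|E|+r^3/\lambda\big).$$
The choice $\lambda=2C_0r\sqrt{r/|E|}$ bounds this by $CLr\sqrt{r|E|}$.

If $J$ is not interior, then $|Y|\le\kappa$ on $J$, $|T(r^2)Z|<\kappa$ and $|c|\ge3\kappa$. So $q=c$ forces $|V|>\kappa$. Since $H$ meets at most $3h/r^2$ blocks, (4.4) gives $\int_Jm_c\le Chr^3$. As $m_c\le h$, the Cauchy–Schwarz inequality yields $\int_Em_c\le Chr\sqrt{r|E|}$. This proves (4.7).

**STEP-V (Proof of (i)).** Suppose that $w(S)\ne0$. For large $n$ we have $[w(S)]_n\ge[w(S)]_0>r_n$, and therefore
$$[w(\vartheta_n)]_n=r_n,\qquad [w(\vartheta_{n+1})]_n\le r_n/2.$$
Take $H=[\vartheta_{n+1},\vartheta_n]$ and $h_n=|H|+r_n^2$, so that $\sum_n h_n<\infty$. Since $w(\vartheta_n)-w(\vartheta_{n+1})=\sum_cj(c)m_c$, estimate (4.7) gives
$$\frac{r_n}2\le Cr_n\sqrt{nh_n}\,\sum_cj(c).$$
Thus $h_n\ge1/(Cn)$ for all large $n$, a contradiction. Hence $w\equiv0$, and Lemma 3.3 proves (i).

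**STEP-VI (Proof of (ii)).** Existence is Lemma 6.4. Let $q$ and $\tilde q$ be weak solutions, and keep the preceding notation for $q$. By (i), we have $q=Y$, $V=0$ and $\vartheta_n=S$. Applying (i) to $\tilde q$ as well,
$$D(t):=q(t)-\tilde q(t)=\int_0^tT(t-s)f(s)\,ds,\qquad f=b(q)-b(\tilde q).$$
As $f$ is bounded, $D$ is continuous in the supremum norm. Suppose that $D\not\equiv0$ on $[0,S]$. For large $n$, let $t_n\le S$ be the first time at which $\|D\|_\infty=r_n$. On $[0,t_n]$, inequality (3.3) gives
$$|f|\le Cr+\int\mathbf 1_{\{|q-c|\le r\}}\,\mu(dc).$$
Consequently, for every interval $H\subset[0,t_n]$ with $|H|\le\frac13$,
$$\sup_\theta\int_H|f(s,\theta)|\,ds\le Cr\sqrt{n|H|}.$$
For $|H|<r^2$ this holds because $f$ is bounded. Otherwise it follows from (4.5) and (4.6) on interior cells, while on the other cells the $\mu$-integral vanishes.

Put $h=t_n-t_{n+1}$. Split $[t_{n+1},t_n]$ into the intervals on which $t_n-s\in[2^{-k-1}h,2^{-k}h]$. On each of them $G_{t_n-s}\le\sqrt2\,G_{2^{-k}h}$, so
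$$r_n\le\|T(h)D(t_{n+1})\|_\infty+Cr_n\sum_{k\ge0}\sqrt{n2^{-k}h}\le\frac{r_n}2+Cr_n\sqrt{nh}.$$
Again $t_n-t_{n+1}\ge1/(Cn)$ for all large $n$, which is impossible. ∎

Approximate controllability now holds with no choice to be made among solutions.

**Corollary 4.2.** *For the rod, assume (Φ2) and $x_0\in D(A)$, and fix a process $\sigma$ satisfying (σ). For every $z\in L^2_{\mathcal F_a}(\Omega,X)$ and $\varepsilon>0$, there is a control satisfying (D) whose unique weak solution obeys $\mathbb E\|q(a)-z\|^2<\varepsilon$.*

*Proof.* Let $Y_0$ be the solution with $u=0$ and $\Phi=0$. Put
$$v=h^{-1}\mathbf 1_{(a-h,a]}\,\mathbb E[z-Y_0(a)\mid\mathcal F_{a-h}],\qquad q(t)=Y_0(t)+\int_0^tT(t-s)v(s)\,ds.$$
By martingale convergence and strong continuity of $T$, we have $q(a)\to z$ in $L^2$ as $h\to0$. The process $q$ is a mild solution for $u=v-b(q)$, and this control satisfies (D). Theorem 4.1(ii) gives uniqueness. ∎

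For the scalar system we can determine how many kinks the noise tolerates. Define
$$j_r(x)=\sup_{|y-x|\le r}j(y),\qquad \tau_\Phi(r)=\int_{\mathbb R}j_r(x)\,dx.$$

**Theorem 4.3.** *Consider the scalar system.*

*(i) Suppose that $|\sigma|\ge\Lambda^{-1}>0$ and $\int_0^1dr/\tau_\Phi(r)=\infty$. Then every weak solution is mild, for every $x_0$ and every $u\in L^2_{\mathbb F}(I,\mathbb R)$.*

*(ii) Let $\tau:(0,1]\to(0,\infty)$ be nondecreasing, with $\tau(r)/r$ nonincreasing and $\int_0^1dr/\tau(r)<\infty$. Take $x_0=0$ and $\sigma=1$. There is a Lipschitz function $\Phi$, with countably many kinks and $\tau_\Phi\le C\tau$ on $(0,1]$, that has the following property. For every $z\in L^2_{\mathcal F_a}(\Omega)$ and $\varepsilon>0$, some bounded control admits a weak solution with*
$$\mathbb P(q(a)=z)>1-\varepsilon.$$
*For deterministic $z$, every mild solution, under any control, has $\mathbb P(q(a)=z)=0$.*

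*Proof.* **STEP-I (Proof of (i)).** We may assume that $j\not\equiv0$, so that $\tau_\Phi>0$. Since $|q-Y|\le w$, we have $w'=j(q)\le j_w(Y)$. Let $S$ be the first time at which $\int_0^t(|u+b(q)|+\sigma^2)ds$ reaches $M$, capped at $a$.

For $0<\varepsilon<\delta$ with $\tau_\Phi(\delta)<\infty$, put
$$\mathcal I=\int_\varepsilon^\delta\frac{dr}{\tau_\Phi(r)},\qquad f(r,x)=\mathbf 1_{[\varepsilon,\delta]}(r)\frac{\sqrt{j_r(x)}}{\tau_\Phi(r)}.$$
Then $\|f\|_{L^2}^2=\mathcal I$. Theorem 2.1 with $\rho=w'$ gives
$$\mathcal I\ \mathbb P(w(S)\ge\delta)\le\mathbb E\int_0^S\mathbf 1_{[\varepsilon,\delta]}(w)\frac{w'}{\tau_\Phi(w)}\,dt\le\Lambda C_M\sqrt{\mathcal I}.$$
Let $\varepsilon\to0$, then $\delta\to0$, and then $M\to\infty$. This shows that $w(a)=0$ a.s.

**STEP-II (The potential).** We construct a sequence $s_i\downarrow0$ and nondecreasing integers $N_n\le n^2$ such that, for some $n_0$,
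$$s_i=o(i^{-6}),\qquad \sum_{n\ge n_0}\frac1{N_n}<\infty,\qquad s_i-s_{i+1}\ge2^{-n}\quad(i\le N_n,\ n\ge n_0). \tag{4.8}$$
The numbers $M_m=\min\{m^2,2^m\tau(2^{-m})\}$ are nondecreasing, and $\sum1/M_m<\infty$. Set
$$N_0=0,\qquad N_n=\Big\lfloor\min_{1\le m\le n}(3/2)^{n-m}M_m\Big\rfloor.$$
The minimum is nondecreasing in $n$. Its reciprocal is at most $\sum_{m\le n}(2/3)^{n-m}/M_m$, which is summable in $n$.

Define $s_i\downarrow0$ by $s_i-s_{i+1}=2^{-n}$ for $N_{n-1}<i\le N_n$. Then $s_i\le\sum_{m\ge\sqrt i}m^22^{-m}$, and (4.8) follows. Let
$$\Phi(x)=\operatorname{dist}\big(x,\{0,s_1,s_2,\dots\}\big). \tag{4.9}$$
Here $j=1$ at $0$, at each $s_i$ and at the midpoints of the gaps, and $j=0$ elsewhere. Since $N_m\le(3/2)^{m-n}2^n\tau(2^{-n})$ for $m\ge n$,
$$\tau_\Phi(2^{-n})\le2^{-n}(2+4N_n)+\sum_{m>n}2^{-m}N_m\le C\tau(2^{-n}).$$
The monotonicity assumptions on $\tau$ extend this bound to all $r\in(0,1]$.

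**STEP-III (Creating a reserve).** From here on we use only (4.8) and (4.9). Monotonicity of $N_n$ and summability of $1/N_n$ imply $N_n/n\to\infty$.

Let $\psi(x)=s_i-x$ on the upper third of each gap $[s_{i+1},s_i]$. Interpolate linearly on the rest of each gap, and set $\psi=0$ outside $(0,s_1)$. Then $\psi$ is continuous.

For $n\ge n_0$ put $l_n=\sum_{m\ge n}7/N_m$. Choose a bounded, continuous, nondecreasing function $\varrho$ with $\varrho(0)=0$ and $\varrho(l_n)=2^{-n}$. Write $\Pi_y$ for the projection of $\mathbb R$ onto $[-y,y]$, and set
$$\rho_t=\varrho(\ell_t^0),\qquad R^*_t=\Pi_{\rho_t}\psi(W_t),\qquad w^*(t)=\int_0^tj(W+R^*)\,ds.$$

Let $t_n$ be the first time at which $\ell^0=l_n$. Then $t_n\downarrow0$ a.s. On $[t_{n+1},t_n]$ we have $\rho\ge2^{-n-1}$. Hence $W+R^*$ is at a kink whenever $W$ lies in one of the disjoint intervals
$$[s_i-2^{-n}/3,\ s_i],\qquad n<i\le N_n.$$
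At every point of these intervals, local time increases over $[t_{n+1},t_n]$ by at least
$$7/N_n-C(\omega)s_n^{1/3}=(7-o(1))/N_n.$$
The occupation formula gives, for large $n$,
$$w^*(t_n)\ge(N_n-n)\,\frac{2^{-n}}3\,\frac{7-o(1)}{N_n}\ge2^{1-n}.$$
Therefore $w^*\ge\rho$ on $[t_n,t_{n-1}]$ for all large $n$. The stopping time
$$\vartheta=\tfrac a2\wedge\inf\{t:w^*(t)<\rho_t\}$$
is thus positive a.s. Moreover, $|R^*|\le w^*$ on $[0,\vartheta]$, and $0<\rho_\vartheta\le w^*(\vartheta)$.

**STEP-IV (Spending the reserve).** Let $h<a/2$, and let $\zeta$ be bounded and $\mathcal F_{a-h}$-measurable. These can be chosen to make $e=z-W_a-\zeta$ arbitrarily small in $L^2$. In particular, we can arrange that $\mathbb P(|e|>\rho_\vartheta)<\varepsilon$. Put $v=h^{-1}\zeta\mathbf 1_{(a-h,a]}$.

Define $R=R^*$ on $[0,\vartheta]$, and afterwards
$$R_t=\frac{a-t}{a-\vartheta}R^*_\vartheta+\frac{t-\vartheta}{a-\vartheta}\,\Pi_{\rho_\vartheta}\mathbb E[e\mid\mathcal F_t].$$
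This process is continuous and adapted. Set
$$q_t=W_t+\int_0^tv\,ds+R_t,\qquad u=v-b(q).$$
The control is bounded and (3.2) holds. Since $w=w^*$ on $[0,\vartheta]$, we have $|R|\le w$ on all of $I$. So $q$ is a weak solution, and $q(a)=z$ on $\{|e|\le\rho_\vartheta\}$.

A mild solution is a Brownian motion with a square integrable drift. By Section 2.1, its terminal law has no atoms. ∎

**Remark 4.4.** Take (4.9) with $s_i=\exp(-i^\gamma)$, $\gamma>0$, and let $\sigma=1$. Then weak and mild solutions coincide for all data if and only if $\gamma\ge1$. Indeed, for $\gamma\ge1$ we have $\tau_\Phi(r)\le Cr\log(e/r)$. For $\gamma<1$, condition (4.8) holds with $N_n=\lfloor n^{\gamma'}\rfloor$, where $1<\gamma'<\min\{2,1/\gamma\}$.

**Remark 4.5.** Viewed as constant functions of $\theta$, the processes of Theorem 4.3(ii) are weak solutions for the Neumann rod. For deterministic $z$ and $\varepsilon<1$ they are not mild, as their spatial means show. So (Φ1) cannot be weakened to countability of the kinks. We do not know whether Theorem 4.1 holds for $2\le p\le4$, or when the Dirichlet boundary value is a kink.

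## 5. Application

Consider the thermostat of [1, Section 5], written with the forward heat operator and Dirichlet conditions. It heats with power $k_1>0$ below the temperature $c_1$ and cools with power $k_2>0$ above $c_2>c_1$. Thus
$$\Phi(s)=-k_1(c_1-s)^+-k_2(s-c_2)^+.$$
Assume that $c_1,c_2\ne0$. Let $\Sigma$ be the set of constant functions on $[0,\pi]$ with values in a fixed interval $[g_1,g_2]$.

**Theorem 5.1.** *The following are equivalent.*

*(a) $0\notin[g_1,g_2]$.*

*(b) For every $x_0\in D(A)$, bounded control and selection $\sigma$ of $\Sigma$, every weak solution is mild.*

*(c) For all such data, the weak solution is unique.*

*Proof.* Under (a), hypotheses (D), (σ) and (Φ2) hold, so Theorem 4.1 gives (b) and (c).

If (a) fails, select $\sigma=0$. Take $x_0\in C_c^\infty(0,\pi)$ equal to $c_1$ on an open interval $U$, and a nonzero $\varphi\in C_c^\infty(U)$ with $|\varphi|\le1$. Let $\zeta:I\to\mathbb R$ be continuous but not absolutely continuous, with $\zeta=0$ on $[0,a/2]$ and $|\zeta|\le k_1a/4$. Put
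$$q(t)=x_0+\zeta(t)\varphi,\qquad u=-Aq-b(q).$$
The control is bounded, and (3.2) holds with $R=\zeta\varphi$. Since $j(c_1)=k_1/2$, we have $w(t)\ge k_1a/4$ on $U$ for $t\ge a/2$. So $|R|\le w$, and $q$ is a weak solution.

It is not mild, because $\langle q,\varphi\rangle$ is not absolutely continuous. Lemma 6.4 supplies a mild solution for the same data. Hence both (b) and (c) fail. ∎

## 6. Appendix

Lemmas 6.1–6.3 use the hypotheses and notation of Theorem 4.1 and its proof. Sobolev spaces are $2\pi$-periodic.

**Lemma 6.1.** *Almost surely, $Y$ is continuous with values in $H^1$ and in $C^{1,\alpha}(K)$. Here $K=\mathbb R$ in the Neumann case, and $K$ is any compact subinterval of $(0,\pi)$ in the Dirichlet case.*

*Proof.* Let $\beta=\frac32+\alpha<2-\frac2p$, so that $H^\beta\subset C^{1,\alpha}$. The extension of $x_0$ lies in $H^2$. The bound $\|T(t)\|_{L^2\to H^\beta}\le Ct^{-\beta/2}$ belongs to $L^{p/(p-1)}(I)$. Hence the first two terms of $Y$ are continuous in $H^\beta$.

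By the factorization method [7, Chapter 5], the stochastic convolution of a process bounded in $H^\gamma$ is continuous in $H^{\gamma'}$ for every $\gamma'<\gamma+1$. The even extension of $\sigma$ is bounded in $H^1$, which settles the Neumann case. The odd extension is bounded in $H^{1/4}$, which gives continuity in $H^1$.

For the interior assertion, take $\varphi\in C_c^\infty(0,\pi)$ equal to one near $K$. The odd extension of $\varphi\sigma$ is bounded in $H^1$, so its convolution is continuous in $H^\beta$. The convolution of $(1-\varphi)\sigma$, extended by zero to $t<0$, solves the homogeneous heat equation pathwise for $\theta$ near $K$. It is therefore smooth there. ∎

**Lemma 6.2.** *Estimate (4.4) holds.*

*Proof.* Set $R=0$ outside $[0,\vartheta_n]$. Up to time $\vartheta_n$ we then have $V=R+(1-T(r^2))\mathcal MR$.

Let $R_1$ be the restriction of $R$ to $P^*\times J^*$, where $P^*$ is $P$ together with the preceding block, and $J^*$ is $J$ together with its two neighbours. Put $R_2=R-R_1$, and split $V=V_1+V_2$ accordingly.

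By (4.1), $|\{|R_1|>\lambda\}|\le6r^5/\lambda^2$. Section 2.3 therefore gives $|\{|V_1|>\lambda\}|\le Cr^5/\lambda^2$.

On $P\times J$,
$$V_2(t,\theta)=\int_0^\infty\!\!\int_{\mathbb R}(G_s''-G''_{s+r^2})(y)\,R_2(t-s,\theta-y)\,dy\,ds.$$
For $s\ge r^2$, the inner integral is at most $Cr^3s^{-2}$ in absolute value. This follows from (4.2) with $l=4$, which also holds for $R_2$. For $s<r^2$, only $|y|\ge r$ contributes, and the kernel is bounded by $C|y|^{-3}$. By (4.1), the inner integral is then at most $C/r$.

Hence $|V_2|\le Cr$, which proves (4.4) for $\lambda\ge2Cr$. For smaller $\lambda$ it holds because $|P\times J|=r^3$. ∎

**Lemma 6.3.** *Almost surely, (4.6) holds for all large $n$, simultaneously for all admissible $J,c,\lambda,h$ and $H$.*

*Proof.* Fix $n$ and an interior cell $J$. Write $\eta=\eta^J$ and $\bar\sigma_t=\sigma(t,\theta_J)$. All bounds are for $t\le\vartheta_n$.

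**STEP-I (A family of Itô processes).** For $\lambda\in\{r,2r,4r,\dots\}$, put
$$\eta^{(\lambda)}_t=\big[T(\lambda^2)(q-R)(t)\big](\theta_J),$$
so that $\eta^{(r)}=\eta$. Testing (3.2) with the heat kernel of $A$ gives $d\eta^{(\lambda)}=\beta^\lambda dt+\gamma^\lambda dW$, where
$$\beta^\lambda=\big[\partial_\theta^2T(\lambda^2)q+T(\lambda^2)(u+b(q))\big](\theta_J),\qquad \gamma^\lambda=[T(\lambda^2)\sigma](\theta_J).$$

By localization, the first-order Taylor remainder of $Y(t)$ at $\theta_J$ is at most $C|y|^{1+\alpha}$ for all increments $y\in\mathbb R$. Hence $|\partial_\theta^2T(s)Y(t)(\theta_J)|\le Cs^{(\alpha-1)/2}$. Also $|\sigma(t,\theta_J+y)-\bar\sigma_t|\le C|y|$ for all $y$.

For $\lambda\le1$,
$$\|T(\lambda^2)u\|_\infty\le C\lambda^{-1/2}\|u\|\le C\big(\lambda^{\alpha-1}+\lambda\|u\|^p\big).$$
For the last inequality, distinguish whether $\|u\|\le\lambda^{\alpha-1/2}$, and use $(p-1)(\frac12-\alpha)>\frac32$.

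Put $\epsilon_\lambda=r/\lambda+\lambda^\alpha$. Combining these bounds with (4.2) and (4.3), we obtain for $r\le\lambda\le1$
$$|\beta^\lambda|\le\frac{C\epsilon_\lambda}\lambda+C\lambda\|u\|^p,\qquad |\gamma^\lambda-\bar\sigma|\le C\epsilon_\lambda,\qquad |\eta^{(\lambda)}-\eta^{(2\lambda)}|\le C\lambda\epsilon_\lambda. \tag{6.1}$$
The last bound comes from integrating $\partial_\theta^2T(s)(Y+Z)$ over $s\in[\lambda^2,4\lambda^2]$. The sum of $\epsilon_\lambda$ over these scales is bounded independently of $n$.

**STEP-II (Expected occupation).** Fix deterministic $t_0\ge0$ and $h\in[r^2,1]$, and write
$$\mathcal E[f]=\mathbb E\Big[\int_{t_0\wedge\vartheta_n}^{(t_0+h)\wedge\vartheta_n}f_t\,dt\ \Big|\ \mathcal F_{t_0}\Big].$$
Let $g$ be a smooth even probability density, supported in $[-2,2]$ and positive on $[-1,1]$. Put $g_\lambda=\lambda^{-1}g(\cdot/\lambda)$ and
$$O_\lambda=\sup_{c\in\mathbb R}\big\|\mathcal E[g_\lambda(\eta^{(\lambda)}-c)\,\bar\sigma^2]\big\|_{L^\infty(\Omega)}\le Ch/\lambda.$$
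Since $|\bar\sigma|\ge\Lambda^{-1}$, covering by intervals of length $\lambda$ gives
$$\mathcal E\big[\mathbf 1_{\{|\eta^{(\lambda)}-c|\le K\lambda\}}\big]\le CK\lambda O_\lambda\qquad(K\ge1). \tag{6.2}$$

The function $g_\lambda-g_{2\lambda}$ has zero mass and zero first moment. So it equals $\phi_\lambda''$ for a function $\phi_\lambda$ supported in $[-4\lambda,4\lambda]$, with $|\phi_\lambda|\le C\lambda$ and $|\phi_\lambda'|\le C$.

Let $\lambda\le1$, and apply Itô's formula to $\phi_\lambda(\eta^{(\lambda)}-c)$. By (6.1), all integrands vanish unless $|\eta^{(2\lambda)}-c|\le C\lambda$. Using (6.1), (6.2) and the bound on $\int\|u\|^p$, we obtain
$$\big|\mathcal E[(g_\lambda-g_{2\lambda})(\eta^{(\lambda)}-c)\,(\gamma^\lambda)^2]\big|\le C\lambda+C\epsilon_\lambda O_{2\lambda}.$$

Now replace $(\gamma^\lambda)^2$ by $\bar\sigma^2$, and $g_{2\lambda}(\eta^{(\lambda)}-c)$ by $g_{2\lambda}(\eta^{(2\lambda)}-c)$. Each replacement changes the integrand by at most $C\epsilon_\lambda/\lambda$, and only where $|\eta^{(2\lambda)}-c|\le C\lambda$. Therefore
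$$O_\lambda\le(1+C\epsilon_\lambda)O_{2\lambda}+C\lambda.$$
Iterating from $r$ up to the first scale that is at least $\sqrt h$ yields $O_r\le C\sqrt h$. By (6.2),
$$\mathcal E\big[\mathbf 1_{\{|\eta-c|\le r\}}\big]\le Cr\sqrt h\qquad(c\in\mathbb R). \tag{6.3}$$

**STEP-III (Counting blocks).** Fix $c$. Let $\chi_i$ be the indicator of the event that $|\eta_t-c|\le r$ for some $t\in[ir^2,(i+1)r^2]\cap[0,\vartheta_n]$. It is $\mathcal F_{(i+1)r^2}$-measurable.

Over a time $2r^2$, the drift of $\eta$ contributes at most $Cr$, and its martingale part has quadratic variation at most $Cr^2$. For $(i-1)r^2\le s<ir^2$, Doob's inequality thus gives
$$\mathbb E[\chi_i\mid\mathcal F_s]\le C\,\mathbf 1_{\{s<\vartheta_n\}}\min\{1,\ r^2/|\eta_s-c|^2\}.$$
Average over $s$ and sum over $i$, bounding the first indicator by one. Applying (6.3) at the levels $c+r\mathbb Z$ gives a constant $C_1\ge1$ with
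$$\mathbb E\Big[\sum_{i=k}^{k+m-1}\chi_i\ \Big|\ \mathcal F_{kr^2}\Big]\le C_1\sqrt m\qquad(mr^2\le1). \tag{6.4}$$

**STEP-IV (Almost sure bound).** Let $N$ denote the sum in (6.4). If $m\le n$, then $N\le\sqrt{nm}$. Otherwise, split the indices into $n$ consecutive groups of at most $2m/n$ elements, and put $\nu=(2C_1\sqrt{2m/n})^{-1}\le1$.

We use Khasminskii's argument [10]. Within one group, successive conditioning and (6.4) bound the conditional expectation of $\sum_{i_1<\dots<i_l}\chi_{i_1}\cdots\chi_{i_l}$ by $(2\nu)^{-l}$. Hence $\prod_i(1+\nu\chi_i)$ has conditional expectation at most $2$, given the past at the start of the group.

It follows that $\mathbb E(1+\nu)^N\le2^n$. Since $1+\nu\ge2^\nu$ and $8n/\nu=C\sqrt{nm}$, Markov's inequality gives
$$\mathbb P\big(N>C\sqrt{nm}\big)\le2^{-7n}.$$

There are at most $2^n$ interior cells and $C2^{4n}$ strings of consecutive blocks. Since $|\eta|\le C$ by (4.3), only $C2^n$ levels $c\in r\mathbb Z$ matter. By the Borel–Cantelli lemma, almost surely $N\le C\sqrt{nm}$ for all these choices once $n$ is large.

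Finally, $H$ meets $m\le3h/r^2$ blocks, and $[c-\lambda,c+\lambda]$ is covered by $C\lambda/r$ intervals of radius $r$ centred on $r\mathbb Z$. The blocks required in (4.6) therefore have total length at most $C(\lambda/r)\sqrt{nm}\,r^2\le C\lambda\sqrt{nh}$. ∎

**Lemma 6.4.** *For the rod, a mild solution exists for every Lipschitz $\Phi$, every $x_0\in X$ and all $u,\sigma\in L^2_{\mathbb F}(I,X)$.*

*Proof.* We use the standard monotone approximation. The functions
$$\bar b_k(s)=\sup_{s'}\big(b(s')+j(s')-k|s-s'|\big)$$
are Lipschitz and uniformly bounded, and they decrease to $b+j$. Let $q_k$ be the mild solution of the equation with reaction term $\bar b_k$.

The noise cancels in $q_k-q_{k+1}$, so the deterministic comparison principle gives $q_{k+1}\le q_k$. The differences $q_k-q_1$ are uniformly bounded. Hence $q_k$ decreases to a limit $q$.

Along a subsequence, $\bar b_k(q_k)$ converges weakly in $L^2_{\mathbb F}(I,X)$ to some $f$. By semicontinuity,
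$$(b-j)(q)\le\liminf_k\bar b_k(q_k)\le\limsup_k\bar b_k(q_k)\le(b+j)(q).$$
So $f\in\partial F(q)$ a.e., by Lemma 2.2. Passing to the limit in the mild formula shows that $q$ has a continuous adapted version, which is a mild solution. ∎

## References

[1] B. Kumbhakar, Deeksha, D. N. Pandey, Approximate controllability of stochastic hemivariational control problem in Hilbert spaces, arXiv:2504.13954.

[2] J.-P. Aubin, A. Cellina, *Differential Inclusions*, Springer, 1984.

[3] F. Bechtold, J. Wichmann, A pathwise regularization by noise phenomenon for the evolutionary $p$-Laplace equation, arXiv:2209.13448.

[4] O. Butkovsky, L. Mytnik, Regularization by noise and flows of solutions for a stochastic heat equation, arXiv:1610.02553.

[5] R. Catellier, F. A. Harang, Pathwise regularization of the stochastic heat equation with multiplicative noise through irregular perturbation, arXiv:2101.00915.

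[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

[7] G. Da Prato, J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, 2nd ed., Cambridge University Press, 2014.

[8] A. M. Davie, Uniqueness of solutions of stochastic differential equations, *Int. Math. Res. Not.* (2007), rnm124.

[9] I. Gyöngy, É. Pardoux, On quasi-linear stochastic partial differential equations, *Probab. Theory Related Fields* 94 (1993), 413–425.

[10] R. Z. Khasminskii, On positive solutions of the equation $\mathfrak Au+Vu=0$, *Theory Probab. Appl.* 4 (1959), 309–318.

[11] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[12] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, 1968.

[13] J.-F. Le Gall, Applications du temps local aux équations différentielles stochastiques unidimensionnelles, *Séminaire de Probabilités XVII*, Springer, 1983, 15–31.

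[14] R. S. Liptser, A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[15] S. Migórski, A. Ochal, M. Sofonea, *Nonlinear Inclusions and Hemivariational Inequalities*, Springer, 2013.

[16] J. Motyl, Note on strong solutions of a stochastic inclusion, *J. Appl. Math. Stochastic Anal.* 8 (1995), 291–297.
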